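# What the Noise Reveals: Exact Privacy Loss of Populations in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise added to published travel times is meant to hide the origins and destinations of drivers. Since drivers react to what is published, the noise also probes them. We ask which features of the demand it hides in the long run and which it exposes. We consider populations that learn by entropic mirror descent, with rates $\eta_t$, from edge costs perturbed by Gaussian noise of variance $\sigma_t^2$. To each change of demand we attach an order $m\in\{0,1,\dots,\infty\}$. At a nondegenerate equilibrium, the least valid differential privacy parameter after $T$ iterations is asymptotic to an explicit constant times $\sum_{t\le T}\eta_t^m\sigma_t^{2m-2}$ if this series diverges, and is bounded otherwise. Thus the leading term is independent of the noise at order one, and increases with the noise at higher orders. The changes that stay private forever under every schedule are exactly those that recombine trips at cut vertices of the equilibrium routes. Generic acyclic networks have only the orders $0$, $1$ and $\infty$, while symmetric networks realize every order.

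## I. Introduction

Traffic agencies and navigation services publish travel times every day, and these numbers carry information about where trips begin and end. Dong, Krichene, Bayen and Sastry [1] proposed to measure this information by differential privacy. In their model, populations of drivers learn routes by stochastic mirror descent from costs published with Gaussian noise. The flows converge to a Nash equilibrium, and a composition argument bounds the privacy loss. The bound treats all demand changes of a given size alike, and it becomes vacuous as time passes.

There is reason to hope for more. A road network can have far more origin-destination pairs than edges, so many changes of demand leave every equilibrium flow unchanged. One might expect an observer to stop learning about such a change once traffic has settled. However, each perturbation of the published costs makes some drivers reroute, and how they reroute depends on where they are going. This raises our question: *which changes of demand remain private forever, and how quickly are the others revealed?*

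The answer depends on the cumulants of a random equilibrium route, viewed as a vector of edge indicators. A change has *order* $m$ if the first demand-weighted cumulant that it alters is the $(m+1)$-st. For learning rates $\eta_t\propto t^{-\alpha}$ and constant noise level $\sigma$, we obtain the following, where $K>0$ is explicit and depends on neither $\sigma$ nor the learning rates.

| Order | First quantity altered | Privacy loss as $T\to\infty$ |
|---|---|---|
| $0$ | mean edge usage | $KT/\sigma^2$ |
| $1$ | covariance of edge usage | $K\sum_{t\le T}\eta_t$ |
| $2\le m<\infty$ | cumulant $m+1$ | $K\sigma^{2m-2}\sum_{t\le T}\eta_t^m$ if $\alpha\le1/m$, otherwise bounded |
| $\infty$ | none | bounded |

We also treat growing and decaying noise, and we characterize infinite order in terms of the graph.

We make two modeling choices. All populations use the Hedge algorithm with common learning rates, and noise is added to each edge measurement. The privacy theorem of [1] instead adds independent noise to each path. We show that doing so can expose even the changes of infinite order.

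Section II reviews earlier work and relates privacy to the likelihood ratio. Section III defines the order and connects it to the network. Section IV analyzes the learning dynamics, and Section V proves the privacy results. Section VI computes an example, and Section VII concludes.

## II. Differential privacy

### A. Previous work

The composition argument of [1] can be sharpened by Gaussian differential privacy [2]. For a fixed change of demand, this gives a loss of order $\sum_t\sigma_t^{-2}$. We show that this rate is attained precisely at order zero, and is too large by a power of $T$ at every other order. In other communication models, there are impossibility results for private exact convergence [3], as well as schemes that obtain it with growing noise [4].

The closest observation to ours is due to Pedram, Tanaka and Hale [5]. They show that mutual information in a scalar linear control loop need not decrease with the masking noise, and they ask whether this also happens for differential privacy. Our results show that it does in routing games. The use of injected noise as a probe is also the principle of dynamic watermarking [6].

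Our order-one rate has a scalar precursor in the work of Lai and Robbins [7], who estimate a regression slope from the fluctuations of a stochastic approximation scheme. Gaussian approximation of such schemes is classical [8], and laws of large numbers for powers of their errors appear in [9]. We prove the versions we need, since our dual iterates diverge and our learning rates need not be square summable.

Network tomography identifies demands from second moments [10] or higher cumulants [11] of link counts, using randomness in the demands. Here the demands are deterministic. Inference from day-to-day route choice is studied in [12], [13]. The idea that trips can be hidden where they meet goes back to mix zones [14].

### B. Theory

Let $P$ and $P'$ be the laws of an output sequence $(Y_t)$ under two values of the private parameter.

**Definition 1.** *Privacy loss:* For $\delta\in(0,1)$, let $\epsilon_T(\delta)$ be the least $\epsilon\ge0$ such that $P(\mathcal A)\le e^\epsilon P'(\mathcal A)+\delta$ for every event $\mathcal A$ determined by $Y_1,\dots,Y_T$.

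A mechanism is $(\epsilon,\delta)$-differentially private exactly when $\epsilon_T(\delta)\le\epsilon$ for all ordered pairs of adjacent parameters. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. Expectations are taken under $P$. The following facts are standard.

**Lemma 1.** Suppose that, given the past, $Y_t$ is Gaussian with covariance $\sigma_t^2\,\mathrm{Id}$ under both laws, and that its conditional mean under $P'$ exceeds that under $P$ by a bounded function $\Delta_t$ of the past. Put
$$N_T=\sum_{t\le T}\frac{|\Delta_t|^2}{2\sigma_t^2}.$$

(a) If $B_T\to\infty$ and $N_T/B_T\to K>0$ in $L^1$, then $\epsilon_T(\delta)\sim KB_T$.

(b) If $\mathbb EN_T\le n$, then $\epsilon_T(\delta)\le 2n/\delta+2\sqrt{n/\delta}$.

(c) If $N_T\to\infty$ almost surely, then $\epsilon_T(\delta)\to\infty$.

*Proof.* The log-likelihood ratio is $L_T=N_T-M_T$, where $M_T=\sum_{t\le T}\langle\Delta_t,Z_t\rangle/\sigma_t$ and the $Z_t$ are the standardized innovations under $P$. The martingale $M_T$ has predictable variation $2N_T$. Moreover,
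$$\sup_{\mathcal A}\,[P(\mathcal A)-e^\epsilon P'(\mathcal A)]=\mathbb E(1-e^{\epsilon-L_T})_+\le P(L_T>\epsilon).$$
In case (a), $L_T/B_T\to K$ in probability. At $\epsilon=K'B_T$, the supremum therefore tends to $1$ if $K'<K$ and to $0$ if $K'>K$. For (b), apply Markov's inequality to $N_T$ and to $M_T^2$. In case (c), the martingale strong law gives $M_T/N_T\to0$, so $L_T\to\infty$. ∎

## III. The Routing Game

The game consists of a finite directed graph $G=(V,E)$, edge costs $c_e$, and origin-destination pairs $(o_i,d_i)$, $1\le i\le I$, with $o_i\ne d_i$. Pair $i$ has a nonempty set $\mathcal P_i$ of simple paths and demand $\theta_i>0$, summed over all populations. We identify each path with its indicator vector in $\mathbb R^E$. A *change* is a vector $v\in\mathbb R^I$ such that $\theta+v$ has positive entries.

**Assumption 1.** Each $c_e:[0,\infty)\to(0,\infty)$ is $C^2$, with $c_e'>0$.

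Throughout, $C$ and $k$ denote positive constants that may vary from line to line, and $\asymp$ denotes equality up to such constants.

### A. Nash equilibria and the order of a change

The Rosenthal potential $\sum_e\int_0^{\phi_e}c_e$ is strictly convex, so all Nash equilibria have the same edge flow $\phi^*$. Let $c^*=c(\phi^*)$, and let $\mathcal P_i^*\subseteq\mathcal P_i$ be the set of shortest paths for these costs. "Shortest" always refers to $c^*$.

**Assumption 2.** *Nondegeneracy:* Some equilibrium puts positive flow on every path of every $\mathcal P_i^*$.

Theorem 2 shows that this assumption holds generically. Let $H$ be the span of the differences $p-p'$ of paths in a common $\mathcal P_i^*$, and let $\Pi$ be the orthogonal projection onto $H$. Note that $\Pi c^*=0$. For $u\in\mathbb R^E$ and $v\in\mathbb R^I$, define
$$\Lambda_i(u)=\log\sum_{p\in\mathcal P_i^*}e^{-\langle u,p\rangle},\qquad \Lambda_v=\sum_iv_i\Lambda_i,\qquad \bar\phi_v=-\nabla\Lambda_v .$$
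Up to sign, the derivatives of $\Lambda_i$ are the cumulants of a path drawn from $\mathcal P_i^*$ with probability proportional to $e^{-\langle u,p\rangle}$. Each of them is bounded and depends only on $\Pi u$.

**Proposition 1.** The function $F(u)=\Lambda_\theta(u)+\langle\phi^*,u\rangle$ depends only on $\Pi u$ and has a unique minimizer $u^*$ in $H$. For $y\in H$,
$$F(u^*+y)-F(u^*)\asymp\min(|y|^2,|y|),\qquad|\bar\phi_\theta(u^*+y)-\phi^*|\asymp\min(|y|,1).\tag{1}$$

*Proof.* By Assumption 2, $\phi^*=\sum_i\theta_i\bar p_i$, where $\bar p_i$ is a convex combination of $\mathcal P_i^*$ with positive weights. Hence
$$F(u)=\sum_i\theta_i\log\sum_{p\in\mathcal P_i^*}e^{\langle u,\bar p_i-p\rangle}\ge\sum_i\theta_i\max_{p\in\mathcal P_i^*}\langle u,\bar p_i-p\rangle .$$
The right side is homogeneous and positive on $H\setminus\{0\}$, so $F$ is coercive on $H$. Its Hessian is positive definite on $H$, and its gradient $\phi^*-\bar\phi_\theta$ is bounded and lies in $H$. This gives $u^*$. Taylor's theorem gives (1) for small $y$. Convexity along rays and the gradient bound extend it to all $y$. ∎

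Thus the distributions $x_p^*\propto e^{-\langle u^*,p\rangle}$ on the sets $\mathcal P_i^*$ form an equilibrium. This is the maximum-entropy equilibrium, whose selection by noiseless logit learning is studied in [15].

**Definition 2.** *Order:* The order $m(v)$ is the least $m\ge0$ such that $\nabla^{m+1}\Lambda_v(u^*)\ne0$, or $\infty$ if there is none. For finite order, $Q_v(y)$ is the term of degree $m(v)$ in the Taylor expansion of $\bar\phi_v(u^*+y)$.

The polynomial $Q_v$ does not vanish identically on $H$. The condition $m(v)\ge1$ consists of the $|E|$ linear equations $\bar\phi_v(u^*)=0$. When it holds, $x^*$ is also an equilibrium for $\theta+v$. That demand then satisfies Assumption 2, with the same $\phi^*$ and $u^*$.

### B. Orders and the structure of the network

A pair of distinct vertices $(a,b)$, with $b$ reachable from $a$, is a *leg* if no third vertex lies on all shortest paths from $a$ to $b$. The vertices common to all paths of $\mathcal P_i^*$, which we call its *cut vertices*, divide pair $i$ into consecutive legs. The paths of $\mathcal P_i^*$ are exactly the concatenations of shortest paths of these legs. Define the change of load on a leg by
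$$\tilde v_{ab}=\sum_{i\,:\,(a,b)\text{ is a leg of }i}v_i .$$
Thus $\tilde v=0$ means that $v$ only recombines pieces of trips at cut vertices. For example, two equal groups may exchange destinations when the four pairs involved share a cut vertex.

Let $g_{ab}(z)=\sum_p\prod_{e\in p}z_e$, summed over the shortest paths from $a$ to $b$. Then
$$\Lambda_v(u)=\sum_{(a,b)}\tilde v_{ab}\log g_{ab}(z),\qquad z_e=e^{-u_e}.\tag{2}$$

**Lemma 2.** The polynomials of distinct legs are irreducible and pairwise non-proportional.

*Proof.* A monomial determines the endpoints of its path, which gives the second claim.

Suppose $g_{ab}$ is a product of two nonconstant polynomials. Since it has degree at most one in each variable, the factors use disjoint sets of edges $E_1$ and $E_2$. No cancellation occurs in their product. So for any shortest paths $p,p'$ of the leg, $(p\cap E_1)\cup(p'\cap E_2)$ is again such a path. In particular, all edges of the leg that leave $a$ lie in one class, since no path contains two of them.

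Suppose a path $p$ changes class at an interior vertex, say from $E_1$ to $E_2$. Choose $p'$ avoiding that vertex. Then $(p\cap E_1)\cup(p'\cap E_2)$ enters the vertex and never leaves it, which is impossible. Hence all edges lie in one class, a contradiction. ∎

**Theorem 1.** *Changes of infinite order:* We have $m(v)=\infty$ if and only if $\tilde v=0$. Otherwise $m(v)<|V|^3$.

*Proof.* If $\tilde v=0$, then $\Lambda_v=0$ by (2). Otherwise, let $g$ be the product of the $g_{ab}$ with $\tilde v_{ab}\ne0$. Its degree $D$ is less than $|V|^3$. Suppose that $m(v)\ge D$.

Then the derivatives of orders $1,\dots,D$ of $h(z)=\sum\tilde v_{ab}\log g_{ab}(z)$ vanish at $z^*=e^{-u^*}$. Along any line through $z^*$, the derivative of $h$ is a rational function with denominator $g$ and numerator of degree less than $D$. It vanishes to order $D$, so it is zero. Thus $h$ is constant near $z^*$, and for each edge $e$ we obtain the polynomial identity
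$$\sum\tilde v_{ab}\,(\partial_eg_{ab})\,g/g_{ab}=0 .$$
By Lemma 2, each factor $g_{ab}$ of $g$ divides $\partial_eg_{ab}$. This is impossible when $e$ is an edge of that leg. ∎

**Theorem 2.** *Generic orders:* Fix $\theta$ and costs satisfying Assumption 1, and replace each $c_e$ by $c_e+\tau_e$. For almost every $\tau\in(0,\infty)^E$, Assumption 2 holds, and $m(v)\in\{0,1,\infty\}$ for every change $v$ such that the shortest paths of the pairs with $v_i\ne0$ form an acyclic subgraph. If $G$ is acyclic, this covers all changes simultaneously.

*Proof.* The first step is a standard genericity argument; compare [16]. The feasible edge flows form the polytope $\sum_i\theta_i\operatorname{conv}\mathcal P_i$. For a face $\mathcal G$ with inner normal cone $\mathcal N$, consider the map
$$\mathcal G\times\mathcal N\to\mathbb R^E,\qquad(\phi,n)\mapsto n-c(\phi),\tag{3}$$
where $c$ denotes the unshifted costs. It is Lipschitz and its domain has dimension $|E|$, so it sends null sets to null sets. Every $\tau$ is the image of its equilibrium pair $(\phi^*,c^*)$, for the face that contains $\phi^*$ in its relative interior.

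For almost every $\tau$, therefore, $c^*$ lies in the relative interior of $\mathcal N$. Then $\mathcal G=\sum_i\theta_i\operatorname{conv}\mathcal P_i^*$. The relative interior of a sum of convex sets is the sum of their relative interiors, which gives Assumption 2.

Next, fix one of the finitely many possible families $(\mathcal P_i^*)$. Call a leg nontrivial if its shortest paths use more than one edge in total. For each nontrivial leg $(a,b)$, choose distinct edges $e,f$ of the leg, with $e$ leaving $a$ and $f$ entering $b$. Writing $g=g_{ab}$,
$$\frac{\partial^2\log g}{\partial u_e\,\partial u_f}=z_ez_f\,\frac{g\,\partial_e\partial_fg-\partial_eg\,\partial_fg}{g^2}.\tag{4}$$
The numerator is a nonzero polynomial, since otherwise the irreducible $g$ would divide $\partial_eg$ or $\partial_fg$; compare [17]. So (4) is a nonzero analytic function of $\Pi u$, and its zero set in $H$ is null. Since $\dim H=\dim\mathcal G$, the smooth map $\bar\phi_\theta$ sends this set to a null subset of $\mathcal G$. By (3), for almost every $\tau$, none of the functions (4) vanishes at $u^*$.

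Now let $v$ satisfy the acyclicity hypothesis, with $\tilde v\neq0$. If $\tilde v$ is supported on trivial legs, then $\Lambda_v$ is a nonzero linear function and $m(v)=0$.

Otherwise, fix a topological order of the subgraph. Among nontrivial legs with $\tilde v_{ab}\ne0$, choose one with $a$ earliest and, subject to this, $b$ latest. A leg in the support of $\tilde v$ that uses both of its edges $e,f$ starts no later than $a$ and ends no earlier than $b$, so it equals $(a,b)$. Exactly one term of (2) therefore contributes to $\partial_{u_e}\partial_{u_f}\Lambda_v(u^*)$, and this term is nonzero. Hence $m(v)\le1$. ∎

For illustration, take a one-way $n\times n$ grid with demand between all reachable pairs, and generic costs for which every path is used. The legs are the $2n(n-1)$ edges and the $\binom n2^2$ reachable pairs that share no row or column. So order zero accounts for $2n(n-1)$ dimensions of the demand, and order one accounts for a further $\binom n2^2$.

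## IV. Stochastic mirror descent dynamics and fluctuations about Nash equilibria

### A. Online learning model

For $s\in\mathbb R^E$ and $p\in\mathcal P_i$, put
$$x_p(s)=\frac{e^{-\langle s,p\rangle}}{\sum_{p'\in\mathcal P_i}e^{-\langle s,p'\rangle}},\qquad\phi_v(s)=\sum_iv_i\sum_{p\in\mathcal P_i}x_p(s)\,p .$$
Starting from $s_1=0$, the published costs $\hat c_t$ and the scores $s_t$ evolve by
$$\hat c_t=c(\phi_\theta(s_t))+\sigma_tZ_t,\qquad s_{t+1}=s_t+\eta_t\hat c_t,\tag{5}$$
where the $Z_t$ are independent standard Gaussian vectors. This is the update of [1, Algorithm 1] when each population starts from the uniform distribution and uses negative entropy, weighted by its own demands, as its distance generating function.

**Assumption 3.** *Schedule:* We have $\eta_t=\eta t^{-\alpha}$ and $\sigma_t=\sigma t^\beta$, where $\eta,\sigma>0$, $0<\alpha<1$ and $\beta<\alpha/2$.

The last condition says that $\rho_t=\eta_t\sigma_t^2$ decreases to zero. Put $\Gamma_t=\sum_{j<t}\eta_j$. We repeatedly use Chung's lemma [8]: for finite $a_t\ge0$,
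$$a_{t+1}\le(1-k\eta_t)a_t+C\eta_tt^{-\gamma}\ \text{ for large }t\quad\Longrightarrow\quad a_t=O(t^{-\gamma}).\tag{6}$$
It follows by induction from $(t+1)^{-\gamma}=t^{-\gamma}(1-o(\eta_t))$.

### B. Moment bounds

Let $y(s)=\Pi s-u^*$. Let $w_i(s)$ be the probability that $x(s)$ assigns to $\mathcal P_i\setminus\mathcal P_i^*$, and let $w=\sum_iw_i$. We write $y_t$ and $w_t$ for $y(s_t)$ and $w(s_t)$. Conditioning on shortest paths gives
$$|\phi_v(s)-\bar\phi_v(u^*+y(s))|\le C|v|\,w(s).\tag{7}$$

**Lemma 3.** For every $q\ge2$ and every $n$, we have $\|y_t\|_q=O(\sqrt{\rho_t})$ and $\|w_t\|_q=O(t^{-n})$.

*Proof.* Consider the weighted relative entropy
$$U(s)=\sum_i\theta_i\sum_{p\in\mathcal P_i^*}x_p^*\log\frac{x_p^*}{x_p(s)}=F(u^*+y)-F(u^*)-\sum_i\theta_i\log(1-w_i).$$
Its gradient is $\phi^*-\phi_\theta(s)$. Its Hessian is the $\theta$-weighted sum of the path covariances under $x(s)$, and is bounded.

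Put $d=|\phi_\theta-\phi^*|^2+w$ and $W=e^U-1$. By (1) and (7), both $d$ and $\min(U,1)$ are comparable to $\min(|y|^2,1)+w$. Using also $W\ge U+U^2/2$, we obtain
$$d\asymp\frac W{1+W},\qquad W\ge k(|y|^2+w).\tag{8}$$

We first bound the effect of the drift. Write $c=c(\phi_\theta(s))$ and $s'=s+\eta_tc$. The slopes $c_e'$ are bounded below on feasible flows, and every other path is longer than a shortest one by a fixed amount. Hence
$$-\langle\nabla U(s),c\rangle=\langle\phi_\theta-\phi^*,c-c^*\rangle+\langle\phi_\theta-\phi^*,c^*\rangle\ge k\,d(s).\tag{9}$$
On the segment from $s$ to $s'$, path probabilities change by bounded factors. If $\ell_i^*$ is the shortest length for pair $i$, then on this segment
$$\langle c,\nabla^2U\,c\rangle\le C\sum_i\sum_{p\in\mathcal P_i}x_p(s)(\langle c,p\rangle-\ell_i^*)^2\le C\,d(s).$$
For large $t$, it follows that $U(s')\le U(s)-k\eta_td(s)$. By (8),
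$$W(s')\le(1-k\eta_t)W(s).\tag{10}$$

We next bound the effect of the noise. By (8), $|\nabla W|^2\le CW(1+W)$ and $|\nabla^2W|\le C(1+W)$. For $0<r\le1$, we have $1+W\le(W+r)/r$. Thus $\Psi=(W+r)^q$ satisfies
$$|\nabla\log\Psi|\le Cr^{-1/2},\qquad|\nabla^2\Psi|\le C\Psi/r,$$
with $C$ independent of $r$. Take $r=\lambda\rho_t$, with $\lambda\ge1$ fixed and $t$ large. The noise increment is $\sqrt{r\eta_t/\lambda}\,Z_t$, so Taylor's theorem gives, for fixed $s'$,
$$\mathbb E\,\Psi(s'+\eta_t\sigma_tZ_t)\le\Psi(s')\Big(1+\frac{C\eta_t}\lambda\,\mathbb E\big[|Z_t|^2e^{C|Z_t|}\big]\Big).$$
Combining this with (10), the numbers $a_t=\|W(s_t)+\lambda\rho_t\|_q$ satisfy
$$a_{t+1}\le(1+C\eta_t/\lambda)\big[(1-k\eta_t)a_t+k\lambda\eta_t\rho_t\big],$$
with $C$ and $k$ independent of $\lambda$. They are finite because $U$ is Lipschitz and $s_t$ has Gaussian tails. Choose $\lambda\ge2C/k$. Then (6) gives $a_t=O(\rho_t)$. By (8), both $\|y_t\|_q$ and $\|\phi_\theta(s_t)-\phi^*\|_q$ are $O(\sqrt{\rho_t})$.

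Finally, (5) now gives
$$\|s_t-\Gamma_tc^*\|_q\le C\sum_{j<t}\eta_j\sqrt{\rho_j}+C\Big(\sum_{j<t}\eta_j\rho_j\Big)^{1/2}\le C\,\Gamma_t\,t^{-\gamma},$$
for some $\gamma>0$ independent of $q$. Outside an event of probability $O(t^{-\gamma q})$, the score of every non-shortest path therefore exceeds that of a shortest path by $k\Gamma_t$, and then $w_t\le Ce^{-k\Gamma_t}$. Since $w_t$ is bounded, $\Gamma_t\asymp t^{1-\alpha}$ and $q$ is arbitrary, the claim follows. ∎

### C. Gaussian approximation

Let $J=\operatorname{diag}(c_e'(\phi_e^*))$ and $\Sigma=\nabla^2\Lambda_\theta(u^*)$. Define $A=\Pi J\Sigma$ as an operator on $H$. Since $\langle\Sigma y,Ay\rangle=\langle\Sigma y,J\Sigma y\rangle\ge k|y|^2$, the map $\mathrm{Id}-\eta_tA$ contracts the norm $|\Sigma^{1/2}y|$ by a factor $1-k\eta_t$ for large $t$. For the same reason, the equation
$$AR+RA^\top=\mathrm{Id}_H\tag{11}$$
has the unique solution $R=\int_0^\infty e^{-rA}e^{-rA^\top}dr$, which is positive definite. Let $\zeta$ be a centered Gaussian vector in $H$ with covariance $R$. Define a Gaussian process by
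$$\zeta_1=0,\qquad\zeta_{t+1}=(\mathrm{Id}-\eta_tA)\zeta_t+\eta_t\sigma_t\Pi Z_t .$$

**Lemma 4.** We have $\|y_t-\zeta_t\|_q=O(\rho_t)$ for every $q\ge2$, and $\operatorname{Cov}(\zeta_t)/\rho_t\to R$.

*Proof.* Project (5) onto $H$. By (7), Taylor's theorem and $\Pi c^*=0$,
$$y_{t+1}-\zeta_{t+1}=(\mathrm{Id}-\eta_tA)(y_t-\zeta_t)+\eta_t\,O(|y_t|^2+w_t).$$
Lemma 3 and (6) give the first claim. By (11), the matrix $D_t=\operatorname{Cov}(\zeta_t)-\rho_tR$ satisfies
$$D_{t+1}=(\mathrm{Id}-\eta_tA)D_t(\mathrm{Id}-\eta_tA)^\top+\eta_t^2\rho_tARA^\top+(\rho_t-\rho_{t+1})R .$$
The last two terms are $O(\eta_t\rho_tt^{-\min(\alpha,1-\alpha)})$. Apply (6) to the operator norm of $\Sigma^{1/2}D_t\Sigma^{1/2}$. ∎

**Lemma 5.** Let $f$ be a polynomial, and let $0\le b_t\le C\eta_t$ with $B_T=\sum_{t\le T}b_t\to\infty$. Then
$$\frac1{B_T}\sum_{t\le T}b_t\,f(\zeta_t/\sqrt{\rho_t})\to\mathbb Ef(\zeta)\quad\text{in }L^2 .$$

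*Proof.* Put $X_t=f(\zeta_t/\sqrt{\rho_t})$. Lemma 4 gives $\mathbb EX_t\to\mathbb Ef(\zeta)$.

For $j\le t$, write $\zeta_t=\Phi\zeta_j+\zeta'$, where $\zeta'$ is independent of $\zeta_j$ and $|\Phi|\le Ce^{-k(\Gamma_t-\Gamma_j)}$. The Gaussian vectors $\zeta_t/\sqrt{\rho_t}$ and $\zeta'/\sqrt{\rho_t}$ have bounded covariances. Replacing the first by the second therefore changes $X_t$ by at most $C|\Phi|\sqrt{\rho_j/\rho_t}$ in $L^2$. Since $\log(\rho_t/\rho_{t+1})=o(\eta_t)$, after decreasing $k$ we obtain
$$|\operatorname{Cov}(X_j,X_t)|\le Ce^{-k(\Gamma_t-\Gamma_j)}.$$
Also $\sum_{t\ge j}\eta_te^{-k(\Gamma_t-\Gamma_j)}\le C$. Hence $\sum_{t\le T}b_tX_t$ has variance $O(B_T)$. ∎

## V. Differential privacy of the routing game

### A. The exact privacy loss

Let $\epsilon_T(\delta)$ compare the laws of the published costs under $\theta$ and $\theta+v$. Let $m_c$ be the least integer $m$ for which $\sum_t\eta_t^m\sigma_t^{2m-2}$ converges, that is, for which $\alpha+(m-1)(\alpha-2\beta)>1$. Under every schedule, $m_c\ge2$.

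**Theorem 3.** Suppose Assumptions 1–3 hold. Let $\delta\in(0,1)$, and let $v$ have order $m$.

(a) If $m<m_c$, then as $T\to\infty$,
$$\epsilon_T(\delta)\sim K\sum_{t\le T}\eta_t^m\sigma_t^{2m-2},\qquad K=\begin{cases}\frac12\,|c(\phi^*+\bar\phi_v(u^*))-c^*|^2,&m=0,\\[2pt]\frac12\,\mathbb E|JQ_v(\zeta)|^2,&m\ge1.\end{cases}$$
The constant $K$ is positive and depends on neither $\delta$ nor the schedule.

(b) If $m_c\le m\le\infty$, then
$$\sup_T\epsilon_T(\delta)\le C\big(|v|^2/\delta+|v|/\sqrt\delta\big),$$
where $C$ is independent of $\delta$ and is uniform over bounded sets of such changes.

*Proof.* The score $s_t$ is a function of the published history alone. Lemma 1 therefore applies with
$$\Delta_t=c\big(\phi_\theta(s_t)+\phi_v(s_t)\big)-c\big(\phi_\theta(s_t)\big).$$
For (a), put $b_t=\rho_t^m/\sigma_t^2=\eta_t\rho_t^{m-1}$, so that $B_T=\sum_{t\le T}b_t$ is the sum in the statement.

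If $m=0$, then Lemma 3 and (7) show that the bounded variables $|\Delta_t|^2/2$ converge to $K$ in probability. Hence $N_T/B_T\to K$ in $L^1$. The costs are strictly increasing and $\bar\phi_v(u^*)\ne0$, so $K>0$.

If $m\ge1$, then (7) and Taylor's theorem give
$$\phi_v(s_t)=Q_v(y_t)+O(|y_t|^{m+1}+w_t),$$
$$\Delta_t=J\phi_v(s_t)+O\big(|\phi_v(s_t)|\,(|y_t|+w_t)\big).$$
By Lemmas 3 and 4 and Hölder's inequality, $\|\Delta_t-JQ_v(\zeta_t)\|_2=O(\rho_t^{(m+1)/2})$. Since $Q_v$ is homogeneous of degree $m$,
$$\mathbb E\left|\frac{|\Delta_t|^2}{2\sigma_t^2}-\frac{b_t}2\,\big|JQ_v(\zeta_t/\sqrt{\rho_t})\big|^2\right|=O(b_t\sqrt{\rho_t}).$$
These errors sum to $o(B_T)$, so Lemma 5 gives $N_T/B_T\to K$ in $L^1$. Here $K>0$ because $J$ is invertible, $\zeta$ has full support in $H$, and $Q_v$ is nonzero there. In both cases, Lemma 1(a) completes the proof of (a).

For (b), Taylor's theorem and (7) give $|\Delta_t|\le C|v|(|y_t|^{m_c}+w_t)$. By Lemma 3,
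$$\mathbb EN_T\le C|v|^2\sum_t\rho_t^{m_c}/\sigma_t^2\le C|v|^2 .$$
Now apply Lemma 1(b). ∎

By the remark after Definition 2, part (b) also holds, with its own constant, when the two demands are exchanged. Combining the three theorems answers our question.

**Corollary 1.** The loss is unbounded under every schedule if and only if $m(v)\le1$. It is bounded under every schedule if and only if $\tilde v=0$. In an acyclic network with generic costs, every change falls into one of these two cases.

*Proof.* We always have $2\le m_c<\infty$. For $2\le m<\infty$ and $\beta=0$, the loss is bounded exactly when $\alpha>1/m$. Now use Theorems 1 and 2. ∎

### B. Independent noise on paths

Suppose now that, as in [1, Theorem 2], each path cost is published with its own independent $N(0,\sigma^2)$ error. The scores $S_t$ are then indexed by paths, with $S_{t+1}=S_t+\eta_t\hat\ell_t$ and $x_p(S)\propto e^{-S_p}$, where $\hat\ell_t$ is the published vector. Each pair now responds to its own noise, which identifies it even at a cut vertex.

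**Proposition 2.** Suppose Assumptions 1–3 hold with $\alpha>1/2$ and $\beta=0$. If $v_i\ne0$ for some pair with $|\mathcal P_i^*|\ge2$, then $\epsilon_T(\delta)\to\infty$ under path noise, even if $\tilde v=0$.

*Proof.* Let $M$ be the edge-path incidence matrix, so that $\Delta_t=M^\top[c(\phi_\theta+\phi_v)-c(\phi_\theta)]$, evaluated at $S_t$. Write $\phi_v=Mh$ with $|h|\le C|\phi_v|$. Then $\langle h,\Delta_t\rangle\ge k|\phi_v|^2$, so $|\Delta_t|\ge k|\phi_v|$. By Lemma 1(c), it suffices to prove that $\sum_t|\phi_v(S_t)|^2=\infty$ almost surely.

Regard the relative entropy $U$ as a function of $S$. Its Hessian is bounded, and the computation (9) shows that its drift is nonpositive. Thus $U(S_t)+C\sum_{j\ge t}\eta_j^2$ is a nonnegative supermartingale, and is almost surely bounded. Fix distinct $p,p'\in\mathcal P_i^*$. Their probabilities are then almost surely bounded away from zero. It suffices to argue, for each $a>0$, on the event that both always exceed $a$.

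Choose an edge $e\in p'\setminus p$, and let $f(S)$ be coordinate $e$ of $\phi_v(S)$. Its first two derivatives are bounded, and $|\partial f/\partial S_p|\ge|v_i|x_px_{p'}$.

Divide time into consecutive blocks. A block starting at $t$ has length $2n$, where $n=\lceil\kappa/\eta_t\rceil$ and $\kappa$ is a small constant depending on $a$. Condition on the past at a large starting time $t$ with $x_p,x_{p'}\ge a$. Construct a second trajectory $S'$ by adding $n^{-1/2}$ to coordinate $p$ of the first $n$ standard noise vectors of the block. The drift is Lipschitz and $n=o(t)$. Gronwall's inequality therefore gives, throughout the second half of the block,
$$S_j'-S_j=\sigma\eta_t\sqrt n\,\big(\mathbf 1_p+O(\kappa)+o(1)\big),$$
where $\mathbf 1_p$ is the coordinate vector.

With conditional probability at least $1/2$, the trajectory $S$ stays within $C\kappa$ of $S_t$ during the block, since the drift is bounded and $n\eta_t^2\to0$. For small $\kappa$, we then have $|f(S_j')-f(S_j)|\ge k\eta_t\sqrt n$ at $n$ indices $j$. So along at least one of the two trajectories, the sum of $f^2$ over the block is at least $k^2\kappa^2/4$.

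Let $\pi$ and $\pi'$ be the conditional probabilities of this lower bound for $S$ and $S'$. We have shown that $\pi+\pi'\ge1/2$. The Gaussian shift has norm one, so the Cauchy–Schwarz inequality gives $\pi'\le\sqrt{\exp(1)\,\pi}$. Hence $\pi\ge1/20$. By the conditional Borel–Cantelli lemma, infinitely many blocks contribute at least $k^2\kappa^2/4$. ∎

## VI. Example

We exhibit every finite order, with explicit constants. Take layers $0,\dots,n$, each with two vertices labeled $\pm1$, and include all four edges from each layer to the next. Let $c_e(\phi)=1+\phi$. Each of the four pairs from layer $0$ to layer $n$ has demand $1$. Two groups of mass $\mu\in(0,1)$ exchange destinations, so that
$$v_{++}=v_{--}=\mu,\qquad v_{+-}=v_{-+}=-\mu .$$
Uniform routing is an equilibrium that uses every path. Hence $u^*=0$ and $J=\mathrm{Id}$.

Let $n\ge2$. The path polynomials of the four pairs are the entries of $W_1\cdots W_n$, where $W_l$ is the $2\times2$ matrix of weights $e^{-u_e}$ between layers $l-1$ and $l$. Therefore
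$$\Lambda_v=\mu\log\frac{g_{++}g_{--}}{g_{+-}g_{-+}}=\mu\log\Big(1+\frac{\prod_l\det W_l}{g_{+-}g_{-+}}\Big).$$
Let $\chi_l$ be the unit vector with entry $ab/2$ on the edge from label $a$ in layer $l-1$ to label $b$ in layer $l$. Then $\det W_l=-2\langle u,\chi_l\rangle+O(|u|^2)$, and each path polynomial equals $2^{n-1}$ at $u=0$. Thus
$$\Lambda_v(u)=4\mu\,(-\tfrac12)^n\prod_{l=1}^n\langle u,\chi_l\rangle+O(|u|^{n+1}),$$
and $m(v)=n-1$.

A path with labels $\omega_0,\dots,\omega_n$ has $\langle p,\chi_l\rangle=\omega_{l-1}\omega_l/2$, which has mean zero given the endpoints. Averaging over independent uniform labels gives $\Sigma\chi_l=\chi_l$. Since $R=\Sigma^{-1}/2$ on $H$, the variables $\langle\zeta,\chi_l\rangle$ are independent $N(0,1/2)$. It follows that $K=16n\,8^{-n}\mu^2$. For $n=1$, a direct computation gives order zero and the same formula.

With $\eta_t=t^{-1/2}$ and constant $\sigma$, Theorem 3 yields:

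| Stages $n$ | Privacy loss as $T\to\infty$ |
|---|---|
| $1$ | $2\mu^2T/\sigma^2$ |
| $2$ | $\mu^2\sqrt T$ |
| $3$ | $\frac3{32}\mu^2\sigma^2\log T$ |
| $\ge4$ | bounded |

For $n\ge2$ and no noise, both demands publish the cost $2$ on every edge forever, so the exchange is perfectly private. In these networks, the entire privacy loss is caused by the added noise.

## VII. Conclusion

We determined the long-run privacy loss of each change of demand when populations learn by Hedge from noisy edge costs. Noise slows the disclosure of at most $|E|$ linear features of the demand. The remaining features are disclosed at a rate that is independent of the noise or increases with it, unless their order is high enough to keep the loss bounded. Only recombination at cut vertices is protected under every schedule, and independent noise on paths can remove that protection.

Our rates are asymptotic, and the time they take to set in may depend on the noise level. We have not treated degenerate equilibria, other distance generating functions, or populations with different learning rates. We also do not know whether acyclicity can be removed from Theorem 2.
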